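\documentclass[10pt,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Rigidity of resonance energies at the super-radiant transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the theory of resonance widths, the resonance energies are sometimes
replaced by an equidistant sequence. We ask how much of the rigidity of a
given spectrum survives when a decay channel is opened. We work in the limit
of infinitely many levels. The intrinsic spectrum may be any stationary
sequence with at most logarithmic number variance, bounded gamma widths are
allowed, and the partial widths are independent, with the Porter-Thomas or
another sufficiently regular distribution. We prove that one channel increases
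the number variance in a window of $L$ spacings by
$(2\pi^2)^{-1}\ln[1+\min(L,\xi)]+O(1)$, where the explicit length $\xi$
diverges at the super-radiant transition. At the transition the coefficient of
$\ln L$ jumps from $2/\pi^2$ to $5/(2\pi^2)$ for the Gaussian Orthogonal
Ensemble, and from zero to $1/(2\pi^2)$ for equidistant levels. Such a jump was
known for the unitary ensemble. We also find the crossover of the form factor,
a central limit theorem, and the size of the jump for any fixed number of
perfectly coupled channels with Gaussian amplitudes.
\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a closed chaotic system is rigid. The variance of the number
of levels in a window of $L$ mean spacings grows only as
$(2/\beta\pi^2)\ln L$, where $\beta=1,2,4$ for the Gaussian Orthogonal,
Unitary and Symplectic Ensembles (GOE, GUE, GSE) \cite{Mehta}. In an open
system the levels turn into resonances $\mathcal E_j=E_j-i\Gamma_j/2$, the
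eigenvalues of an effective non-Hermitian Hamiltonian. Their behavior is
governed by
\begin{equation}
\kappa=\frac{\pi\av{\Gamma}_0}{2D},
\end{equation}
where $\av\Gamma_0$ is the mean width given by first-order perturbation theory
and $D$ is the mean spacing. At $\kappa=1$ the channel is perfectly coupled,
and beyond this point a {\sl super-radiant} state separates from the rest
\cite{SZ89,FSreview}.

Shchedrin and Zelevinsky \cite{ShZ} obtained an approximate width distribution
by placing first the resonance energies, and then the background levels of a
doorway model, on a lattice. Their reason was that a single channel hardly
disturbs the real energies. This suggests a question. If the intrinsic
spectrum is prescribed, for example exactly equidistant, how rigid is the
sequence $E_j$?

At short distances level repulsion is known to disappear \cite{SZ89,Poli}. At
long distances an answer is available for the GUE, whose resonances have
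determinantal correlations \cite{FTS,FK}. These give the number variance for
any number of channels. For one channel, the coefficient of $\ln L$ changes at
perfect coupling from $1/\pi^2$ to $3/(2\pi^2)$ \cite{FS03}. For the GOE, the
simulations of Gorin {\it et al.} \cite{Gorin} show a small increase of the
number variance near $\kappa=1$. We know of no earlier derivation of this
increase, or of its counterpart for a prescribed spectrum. The GUE formula
does not tell whether the effect multiplies the original variance or adds to
it, nor how it depends on $\beta$.

We show that the effect is {\sl additive}. For one perfectly coupled channel
its size does not depend on the symmetry class or on which rigid spectrum one
starts from. The method is to approximate the secular function, far from the
real axis, by a Gaussian analytic function that is independent of the levels.
This Gaussian function is the half-plane version of the one studied by Peres
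and Vir\'ag \cite{PV}. Together with its matrix and shifted versions it is
known to describe the inner eigenvalues of truncated or perturbed unitary
matrices \cite{Krishnapur,FI}, and Li, Liu and Najnudel \cite{LLN} recently
obtained it from truncated circular ensembles for all $\beta$. Those limit
theorems concern one scale of widths. An energy window contains resonances of
all widths, and we have to control all scales together.

\section{Number variance of resonance energies}

We set $D=1$ and write $z=x+iy$. The conjugate resonance energies
$z_j=E_j+i\Gamma_j/2$ are the zeros of the {\sl secular function}
\begin{equation}\label{F}
F(z)=\frac1\kappa+\frac i\pi\lim_{t\to\infty}\sum_{|\ve_n|\le t}
\frac{w_n}{\omega_n-z},\qquad \omega_n=\ve_n+\frac i2\gamma_n .
\end{equation}
Here $\ve_n$ are the intrinsic levels, $\gamma_n$ their gamma widths, and
$w_n$ their partial widths for the open channel in units of $\av\Gamma_0$.
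All our results concern eq.~(\ref{F}), in which the number of levels is
already infinite. We make two assumptions.

(A) The levels are distinct and, together with the marks
$\gamma_n\in[0,\gamma_*]$, form a translation-invariant random sequence of
unit density. The number $N_0(L)$ of levels in $(0,L]$ has variance
$\Sigma_0^2(L)\le C_0\ln(2+L)$.

(B) The $w_n\ge0$ are identically distributed and independent of each other
and of all $\ve_n,\gamma_n$. They have mean $1$, variance $\sigma^2>0$, a
finite fourth moment, and a H\"older continuous distribution function.

Assumption (A) holds for the randomly shifted lattice, and for the bulk limit
of the Gaussian ensembles at every $\beta>0$ \cite{NV}. Assumption (B) holds
for every chi-square law, with $\sigma^2=2$ in the Porter-Thomas case.

The coupling $\kappa$ ranges over a fixed compact subset of $(0,\infty)$. The
constants $C<\infty$ and $\theta>0$, and those implied by $O(\cdot)$, may
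change from line to line. They depend only on this subset, on $C_0$,
$\gamma_*$, the law of $w_n$, and the test functions. For random quantities
$O(\cdot)$ refers to the norm $\|\cdot\|_2$, where
$\|X\|_p=\av{|X|^p}^{1/p}$.

Let $N(L)$ be the number of resonances, of any width, with $0<E_j\le L$, and
let $\Sigma^2(L)$ be its variance. Put
\begin{equation}\label{xi}
\xi=\frac{\sigma^2\kappa^2}{\pi(1-\kappa)^2}\in(0,\infty],\qquad
\ell=1+\min(L,\xi).
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it Under {\rm(A)} and {\rm(B)},
$\av{N(L)}=L$ and, uniformly in $L\ge1$ and $\kappa$,
\begin{equation}\label{main}
\Sigma^2(L)=\Sigma_0^2(L)+\frac1{2\pi^2}\ln\ell+O(1).
\end{equation}
On a suitable probability space $N(L)=N_0(L)+W+O(1)$, where $W$ is independent
of the levels. As $\ell\to\infty$, the ratio $W/\sqrt{\ln\ell/2\pi^2}$
converges in law to a standard normal variable.}\medskip

At a fixed $\kappa\ne1$ the channel changes the variance only by a bounded
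amount. In this sense the equidistant picture of \cite{ShZ} is stable in the
region $\kappa<1$ for which it was intended. At $\kappa=1$ the coefficient of
$\pi^{-2}\ln L$ jumps:
\begin{center}
\begin{tabular}{l|cccc}
levels & \ lattice\ & \ GSE\ & \ GUE\ & \ GOE\ \\ \hline
$\kappa\ne1$ & 0 & 1/2 & 1 & 2\\
$\kappa=1$ & 1/2 & 1 & 3/2 & 5/2
\end{tabular}
\end{center}
The GUE column agrees with \cite{FS03}. The jump does not depend on $\sigma$,
so arbitrarily weak fluctuations of the partial widths produce it in full.

The crossover at the scale $\xi$ is resolved by smooth windows. We write
$\hat f(k)=\int f(x)e^{-ikx}dx$.

\medskip\noindent{\bf Theorem 2.} {\it Under {\rm(A)} and {\rm(B)}, for a real
$f\in C^2$ of compact support, uniformly in $R\ge1$ and $\kappa$,}
\begin{equation}\label{smooth}
\Var\sum_jf(E_j/R)=\Var\sum_nf(\ve_n/R)
+\frac1{8\pi^2}\int_{-\infty}^\infty\frac{k^2|\hat f(k)|^2}{|k|+R/\xi}\,dk
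+O(R^{-\theta}).
\end{equation}

In this averaged sense the form factor, at times $\tau\ll1$ in units of the
Heisenberg time, gains the term $\tau^2/[2(\tau+\tau_0)]$ with
$\tau_0=1/(2\pi\xi)$.

With several channels the size of the jump involves the symmetry class.

\medskip\noindent{\bf Theorem 3.} {\it Assume {\rm(A)}. Let a fixed number $M$
of channels be open, each with $\kappa=1$, and let the amplitudes be
independent centered Gaussian variables, real or circular complex, independent
of all $\ve_n,\gamma_n$. Then Theorems 1 and 2 hold with $\xi=\infty$ and with
the added variance multiplied by
\begin{equation}\label{cM}
c_M=\sum_{j\ge1}q_j\,\av{|\Tr U^j|^2},\qquad
q_j=\int_0^1u^2(1-u^2)^{j-1}du .
\end{equation}
Here $U$ is an $M\times M$ matrix from the circular orthogonal ensemble for
real amplitudes, and from the circular unitary ensemble for complex ones.}
\medskip

For two channels this gives $c_2=5/3$ in the complex case. In the real case
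$c_2=9/2-3\mathsf C\approx1.752$, where $\mathsf C$ is Catalan's constant.

\section{Effective Hamiltonian and secular function}

In the eigenbasis of the closed system the effective Hamiltonian is
\begin{equation}\label{Heff}
\mathcal H_{mn}=\Big(\ve_n-\frac i2\gamma_n\Big)\delta_{mn}-\frac i2A_mA_n^*,
\qquad |A_n|^2=\frac{2\kappa}\pi w_n .
\end{equation}
For finitely many levels,
$\det(\mathcal H^\dagger-z)=\kappa F(z)\prod_n(\omega_n-z)$, which is the
origin of eq.~(\ref{F}). The doorway model of \cite{ShZ} with gamma channels
gives the same equation when the doorway width $\eta$ tends to infinity at
fixed $\kappa=2\pi\av{|h_n|^2}/\eta$, where $h_n$ couples the doorway to level
$n$. For $y<0$ we have $\re F\ge1/\kappa$, so there are no zeros there.

Let $m(t)$ be defined by $m(0)=0$ and $dm=\sum_nw_n\delta_{\ve_n}-dt$. Then
\[
\|m(t)-m(s)\|_2^2=\sigma^2|t-s|+\Sigma_0^2(|t-s|)\le C(1+|t-s|).
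\]
Chebyshev's inequality at the points $t=\pm j^2$, and the monotonicity of
$m(t)+t$, give $m(t)=o(|t|)$ almost surely. Integration by parts now shows
that the limit (\ref{F}) exists, does not depend on the center of summation,
and for $y\ne0$ equals
\begin{equation}\label{parts}
F(z)=\frac1\kappa-\operatorname{sgn}y+\frac i\pi\int\frac{m(t)\,dt}{(t-z)^2}
+\varrho(z),\qquad
\varrho(z)=\frac1{2\pi}\sum_n\frac{w_n\gamma_n}{(\omega_n-z)(\ve_n-z)} .
\end{equation}
In particular the law of $F$ is invariant under real translations.

Put $y_0=1+\gamma_*$. For $|y|\ge y_0$ we have
$|\omega_n-z|\ge|\ve_n-z|/2$. Grouping the levels into unit intervals gives
$\|\varrho(z)\|_2\le C/|y|$. A constant may be subtracted from $m$ in
eq.~(\ref{parts}), and therefore
\begin{equation}\label{L2}
\|F(z)-1/\kappa+\operatorname{sgn}y\|_2\le C|y|^{-1/2},\qquad |y|\ge y_0 .
\end{equation}

We need two rough estimates. The first is
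\begin{equation}\label{log}
\big\|\ln|F(z)|\big\|_4\le C\ln(2+|y|)\qquad\text{for every }z .
\end{equation}
To prove it take $x=0$. Let $\ve_n$ be the level nearest to the origin and
$d=|\ve_n|$. By (A), $\Pr(d<s)\le2s$ and $\Pr(d>s)\le C/s$, so $\ln d$ has all
moments. With all variables except $w_n$ fixed,
$(\omega_n-z)F(z)=\text{const}+iw_n/\pi$. By (B), its modulus is smaller than
$s$ with probability at most $Cs^\theta$. Since
$|\omega_n-z|\le d+|y|+\gamma_*$, this controls the negative part of
$\ln|F|$. The positive part is controlled by eq.~(\ref{L2}) if $|y|\ge y_0$.
If $|y|<y_0$ we use in addition
\[
|F(iy)-F(-iy_0)|\le C\Big(1+\frac1d\Big)\sum_j\frac{w_j}{1+\ve_j^2},
\]
where the last sum has mean $\pi$.

The second estimate says that a window rarely contains a resonance much
broader than itself. For real $a$ and $Y\ge2\max(R,y_0)$,
\begin{equation}\label{tail}
\big\|\#\{\text{zeros with }|x-a|\le2R,\ y\ge Y\}\big\|_2
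\le C(R/Y)^{1/3}\ln Y .
\end{equation}
Indeed, take a smooth $\phi\ge0$ that equals $1$ on the box $|x-a|\le Y$,
$Y\le y\le2Y$, is supported in $Y/2\le y\le3Y$, and has
$\int|\Delta\phi|\,d^2z\le C$. There are no poles on its support. Hence the
number of zeros in the box is at most
$(2\pi)^{-1}\int\Delta\phi\ln|F|\,d^2z$, whose $L^4$ norm is $O(\ln Y)$ by
eq.~(\ref{log}). Let $n$ be the number of these zeros with $|x-a|\le2R$.
Translation invariance gives $\|n\|_1\le C(R/Y)\ln Y$. It remains to use
$\|n\|_2\le\|n\|_1^{1/3}\|n\|_4^{2/3}$ and to sum over $Y,2Y,4Y,\dots$

\section{From the secular function to a Gaussian field}

Let $B$ be a two-sided standard Brownian motion. For $y>0$ define
\begin{equation}\label{G}
G(z)=\frac i{\sqrt{2\pi}}\int\frac{dB(t)}{t-z},\qquad
\av{G(z)G(z')}=0,\qquad
\av{G(z)\overline{G(z')}}=\frac i{z-\bar z'}=\int_0^\infty e^{ip(z-\bar z')}dp .
\end{equation}
Its law is invariant under real translations and under
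$G(z)\to\sqrt R\,G(Rz)$. We will compare $F$ with $\alpha(\delta+G)$, where
\begin{equation}
\alpha=\sigma\sqrt{2/\pi},\qquad \delta=\frac{1/\kappa-1}\alpha,\qquad
2\delta^2=\frac1\xi .
\end{equation}

{\sl Coupling.} Fix $L\ge0$ and cut the real axis at $0$, $L/2$ and $L$. In
each of the four pieces, enumerate the levels moving away from its endpoint
$0$ or $L$. Assign the weights in this order from four independent sequences,
which are also independent of the levels. This leaves the law of the model
unchanged.

By the Skorokhod embedding, each sequence can be realized so that
$\sum_{n\le j}(w_n-1)=\sigma\tilde B(T_j)$. Here $\tilde B$ is a Brownian
motion and $T_j$ are stopping times with $\av{T_j}=j$ and $\Var T_j\le Cj$.
Consequently
\[
\av{(\tilde B(T_j)-\tilde B(t))^2}=\av{|T_j-t|}\le C\sqrt j+|j-t| .
\]
We apply this, conditionally on the levels, with $j$ equal to the number of
levels within distance $t$ of the endpoint. Then $\|j-t\|_2=\Sigma_0(t)$.
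Assemble $B$ from the increments of the four motions $\tilde B$. It is
{\sl independent of the levels}, and for $a\in\{0,L\}$ and all $t$,
\begin{equation}\label{sk}
\|m(t)-m(a)-\sigma[B(t)-B(a)]\|_2\le C(1+|t-a|)^{1/4}.
\end{equation}
If $t$ lies in a piece not adjacent to $a$, this follows by adding three
increments, each of length at most $|t-a|$. Equations (\ref{parts}) and
(\ref{sk}) give
\begin{equation}\label{couple}
\av{|F(z)/\alpha-\delta-G(z)|}\le\frac{C(|x-a|+y)^{1/4}}y,\qquad y\ge y_0 .
\end{equation}

{\sl Comparison of logarithms.} The variable $Z=\delta+G(z)$ is complex
Gaussian with variance $1/2y$. For bounded $\delta$ it follows that
$\|\ln|Z|\|_4\le C(1+|\ln y|)$. The proof of eq.~(\ref{tail}) therefore
applies to the zeros of $\delta+G$ as well.

Suppose that $Z'$ satisfies $\av{|Z'-Z|}\le\zeta y^{-1/2}$, and that the $L^4$
norms of $\ln|Z|$ and $\ln|Z'|$ are at most $\Lambda$, where $\Lambda\ge1$.
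Then
\begin{equation}\label{point}
\big\|\ln|Z'/Z|\big\|_2\le C\Lambda\zeta^{1/8}.
\end{equation}
To see this we may assume $\zeta<1$. Outside an event of probability
$C\zeta^{1/2}$ we have $\sqrt y\,|Z|\ge2\zeta^{1/4}$ and
$\sqrt y\,|Z'-Z|\le\zeta^{1/2}$, so the logarithm is at most $\zeta^{1/4}$ in
modulus. On that event we use H\"older's inequality.

{\sl Linear statistics.} Fix a smooth even $\chi$ with values in $[0,1]$,
equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a real $f\in C^2$ of
compact support put $\phi_Y(z)=f(x)\chi(y/Y)$ and
\begin{equation}\label{X}
\nu(f)=\sum_jf(E_j)-\sum_nf(\ve_n),\qquad
X_\delta(f)=\lim_{Y\to\infty}\frac1{2\pi}\int_{y>0}\Delta\phi_Y\,
\ln|\delta+G|\,d^2z .
\end{equation}
The limit exists in $L^2$ by eq.~(\ref{tail}), because the integrals for $Y$
and $Y'>Y$ differ by a sum over zeros above the height $Y$. The mean of the
integral is $O(\ln Y/Y)$, so $\av{X_\delta(f)}=0$. The integral of
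$\Delta\phi_Y$ over either half-plane vanishes, so constant factors under the
logarithm do not matter. In particular $X_\delta(f(\cdot/R))$ equals
$X_{\delta\sqrt R}(f)$ evaluated on the field $\sqrt R\,G(Rz)$.

Our basic estimate is the following. Let $f$ be supported in $[-2,2]$, let
$a\in\{0,L\}$, and put $f_R(x)=f((x-a)/R)$. Then
\begin{equation}\label{key}
\|\nu(f_R)-X_\delta(f_R)\|_2\le CR^{-\theta},\qquad R\ge1,
\end{equation}
where $C$ does not depend on $L$ and depends on $f$ only through $\max|f''|$.

For the proof take $H\ge2y_0$ and $Y=HR$, and build $\phi=\phi_Y$ from $f_R$.
Then $|\Delta\phi|\le C/R^2$ and $\int|\Delta\phi|\,d^2z\le CH$. By Green's
formula, $(2\pi)^{-1}\int_{\mathbb C}\Delta\phi\ln|F|\,d^2z$ is the sum of
$\phi$ over the zeros of $F$ minus its sum over the poles. By
eq.~(\ref{tail}) this equals $\nu(f_R)+O(H^{-1/3}\ln HR)$. Taking $H=2y_0$
and using eq.~(\ref{log}), we see that $\nu(f_R)=O(1)$ for bounded $R$. The
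same holds for $X_\delta(f_R)$, so we may assume that $R$ is large.

Let now $R/H\ge y_0$. Subtract $\ln\alpha$ from $\ln|F|$ in the upper
half-plane and $\ln(1+1/\kappa)$ in the lower one. By eq.~(\ref{log}), the
strip $|y|\le R/H$ contributes $O(H^{-1}\ln HR)$. Below the strip
$|F|\ge1/\kappa$, so by eq.~(\ref{L2}) that region contributes
$O(H^{3/2}R^{-1/2})$. Treating the Gaussian integral in the same way, we get
\begin{align}
\nu(f_R)&=\frac1{2\pi}\int_{y\ge R/H}\Delta\phi\,\ln|F/\alpha|\,d^2z
+O\big(H^{-1/3}\ln HR+H^{3/2}R^{-1/2}\big),\\
X_\delta(f_R)&=\frac1{2\pi}\int_{y\ge R/H}\Delta\phi\,\ln|\delta+G|\,d^2z
+O\big(H^{-1/3}\ln HR\big).\label{trunc}
\end{align}
The second formula does not require $R/H\ge y_0$. On the remaining part of the
support of $\phi$, eq.~(\ref{couple}) allows us to use eq.~(\ref{point}) with
$\zeta=CH^{1/2}R^{-1/4}$. The two integrals then differ by
$O(H^{17/16}R^{-1/32}\ln HR)$. The choice $H=R^{1/40}$ proves
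eq.~(\ref{key}).

The same argument compares two Gaussian fields. Let $G'$ have the law of $G$,
let $|\delta|,|\delta'|\le1$, and denote by $X'$ the functional (\ref{X}) of
$G'$. For $f$ supported in $[-2,2]$,
\begin{equation}\label{stab}
\av{|\delta+G(z)-\delta'-G'(z)|}\le s\,(1+1/y)\ \text{ for }|x|\le2,\ y>0
\quad\Longrightarrow\quad
\|X_\delta(f)-X'_{\delta'}(f)\|_2\le Cs^\theta .
\end{equation}
For small $s$ this follows from eq.~(\ref{trunc}) with $R=1$, $H=s^{-1/10}$,
and eq.~(\ref{point}) with $\zeta=CsH^{1/2}$. For other $s$ it is enough that
both variables are $O(1)$.

\section{Form factor of the Gaussian field}

In this section we prove the exact formula
\begin{equation}\label{V}
V(f):=\Var X_\delta(f)=\frac1{8\pi^2}\int_{-\infty}^\infty
\frac{k^2|\hat f(k)|^2}{|k|+b}\,dk,\qquad b=2\delta^2=\frac1\xi .
\end{equation}
Following Sodin and Tsirelson \cite{ST}, we expand the logarithm in Wick
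powers:
\[
\ln|\delta+G(z)|=\sum_{j,l\ge0}
\frac{\partial_\delta^j\partial_{\bar\delta}^l\,g_y(\delta)}{j!\,l!}
:\!G(z)^j\,\overline{G(z)}^{\,l}\!:\,,\qquad g_y(\delta)=\av{\ln|\delta+G(z)|}.
\]
By Jensen's formula $g_y(\delta)=\av{\ln\max(|\delta|,|G(z)|)}$. Hence
\begin{equation}\label{lap}
g_y(\delta)-g_y(0)=\int_0^y\frac{1-e^{-2s|\delta|^2}}{2s}\,ds,\qquad
\int_0^\infty e^{-Sy}[g_y(\delta)-g_y(0)]\,dy
=\frac1{2S}\ln\Big(1+\frac{2|\delta|^2}S\Big).
\end{equation}
By eq.~(\ref{G}), $G(z)$ is the integral of $e^{ipz}$ against complex white
noise on $p>0$. The Wick power of order $(j,l)$ is thus a multiple
Wiener-It\^o integral over momenta $p_1,\dots,p_j,p'_1,\dots,p'_l>0$. Its
kernel is $e^{ikx-Sy}$, where
\[
P=\sum_ip_i,\qquad Q=\sum_ip_i',\qquad k=P-Q,\qquad S=P+Q .
\]
The $\delta$-derivatives of $g_y$ grow at most polynomially in $y$, so the
limit $Y\to\infty$ in eq.~(\ref{X}) can be taken pointwise in every kernel. By
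eq.~(\ref{lap}), the kernel of $X_\delta(f)$ of order $(j,l)\neq(0,0)$ is
$-k^2\hat f(-k)a_{jl}/(4\pi S)$, where
\[
\ln[S+2(\delta+u)(\delta+v)]=\sum_{j,l}a_{jl}u^jv^l .
\]
Different orders are orthogonal, and each contributes $j!\,l!$ times the
squared norm of its kernel. Integrating over the momenta at fixed $P$ and $Q$,
we find
\begin{equation}\label{J}
V(f)=\frac1{16\pi^2}\int k^4|\hat f(k)|^2J(|k|)\,dk,\qquad
J(k)=J_0(k)+\frac12\int_k^\infty\frac{T\,dS}{S^2},\qquad
T=\sum_{j,l\ge1}jl\,a_{jl}^2P^{j-1}Q^{l-1}.
\end{equation}
From now on $k>0$. The term $J_0$ comes from $l=0$, where $S=P=k$ and
$a_{j0}=\pm j^{-1}[2\delta/(k+b)]^j$:
\begin{equation}\label{J0}
J_0(k)=\frac1{k^2}\sum_{j\ge1}j\,a_{j0}^2k^{j-1}
=\frac1{k^3}\ln\frac{(k+b)^2}{k^2+b^2}.
\end{equation}

To sum the series for $T$, consider the bidisc $|u|^2\le P$, $|v|^2\le Q$.
There $-2\re[(\delta+u)(\delta+v)]\le|u-\bar v|^2/2<S$, so the generating
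function is analytic. By Parseval's identity, $T$ is the average over the
bidisc of the squared modulus of its mixed derivative, that is, of
$4S^2|S+2(\delta+u)(\delta+v)|^{-4}$. The average of $|c+c'v|^{-4}$ over $v$
is $(|c|^2-Q|c'|^2)^{-2}$. We are left with the average over $u$ of
$4S^2(A_0+2A_1\re u+A_2|u|^2)^{-2}$, where
\[
A_0=(S+b)^2-2bQ,\quad A_1=2\delta(k+b),\quad A_2=2b-4Q,\quad
A_1^2-A_0A_2=4QS^2 .
\]
Put $t=|u|^2$ and $\mathcal D(t)=(A_0+A_2t)^2-4A_1^2t$. The angular
integration gives
\[
T=\frac{4S^2}P\int_0^P\frac{A_0+A_2t}{\mathcal D(t)^{3/2}}\,dt
=\frac1{2PQ}\left[\frac{A_0-A_2t}{\sqrt{\mathcal D(t)}}\right]_0^P
=\frac2{S^2-k^2}\left(\frac{2S^2+d_-}r-1\right),
\]
with $d_\pm=b^2\pm k^2$ and $r=\sqrt{4b^2S^2+d_-^2}$. Note that $r=d_+$ at
$S=k$. By partial fractions,
\[
\frac12\int_k^\infty\frac{T\,dS}{S^2}
=\frac1{k^2}\int_k^\infty\frac{d_+/r-1}{S^2-k^2}\,dS
+\frac1{k^2}\int_k^\infty\frac{1-d_-/r}{S^2}\,dS .
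\]
The first integrand has the primitive $k^{-1}\ln[(S+k)/(d_+S+kr)]$, so the
first term equals $-J_0(k)$. The second integrand has the primitive
$(r/d_--1)/S$, and its integral is $2/(k+b)$. This value is also correct when
$d_-=0$. Thus $J(k)=2/[k^2(k+b)]$, which proves eq.~(\ref{V}).

We can now prove Theorem 2. By rescaling we may assume that $f$ is supported
in $[-2,2]$. By eq.~(\ref{key}),
\begin{equation}\label{sum}
\sum_jf_R(E_j)=\sum_nf_R(\ve_n)+X_\delta(f_R)+O(R^{-\theta}).
\end{equation}
The first two terms on the right are independent. The variance of the first is
$O(\ln(2+R))$, by (A) and integration by parts. The variance of the second is
bounded, by eq.~(\ref{V}). This gives eq.~(\ref{smooth}) with a smaller
$\theta$. Taking the mean of eq.~(\ref{sum}) and letting $R\to\infty$ shows
that the stationary sequence $E_j$ has unit density.

\section{From smooth to sharp energy windows}

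We start with an elementary integral. Let $g(k)$ be even, bounded and rapidly
decreasing, with $g(k)=1+O(|k|)$. Then for $L\ge1$
\begin{equation}\label{int}
\frac1{8\pi^2}\int_{-\infty}^\infty\frac{|1-e^{-ikL}|^2g(k)}{|k|+1/\xi}\,dk
=\frac1{2\pi^2}\int_{1/L}^1\frac{1-\cos kL}{k+1/\xi}\,dk+O(1)
=\frac{\ln\ell}{2\pi^2}+O(1).
\end{equation}
In the last step the term with the cosine is bounded by the second mean value
theorem, and the other integral equals $\ln[L(1+\xi)/(L+\xi)]$.

{\sl Variance.} Equation (\ref{sum}) with $R=1$ shows that $\|N(1)\|_2\le C$.
The sequence $E_j$ therefore has a spectral measure $\mu\ge0$ (\cite{DVJ},
Sec.~8.2). This means that $\Var\sum_jf(E_j)=\int|\hat f|^2d\mu$ for smooth
compactly supported $f$ and for indicators of intervals. By Theorem 2, $\mu$
has no atom at $0$. Moreover,
\begin{equation}\label{mu}
\int\frac{d\mu(k)}{1+k^2}\le C\int_0^1\Sigma^2(t)\,dt\le C .
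\end{equation}
Choose a smooth real $\psi$ supported in $[-2,2]$ with
$\int_0^\infty k|\hat\psi(k)|^2dk=1$, and put
$f_{R,L}(x)=\psi(x/R)-\psi((x-L)/R)$. For $k\ne0$,
\[
\int_0^\infty|\hat f_{R,L}(k)|^2\frac{dR}R=\frac{|1-e^{-ikL}|^2}{k^2},
\qquad\text{hence}\qquad
\Sigma^2(L)=\int_0^\infty\Var\sum_jf_{R,L}(E_j)\,\frac{dR}R .
\]
Since $\int_0^1R|\hat\psi(kR)|^2dR\le C/(1+k^2)$, the range $R<1$ contributes
$O(1)$ by eq.~(\ref{mu}). All this applies to the intrinsic levels as well.

For $R\ge1$ we use eq.~(\ref{sum}) at $a=0$ and $a=L$ simultaneously, which
our coupling permits. It shows that the variances for resonances and for
levels differ by $V(f_{R,L})+O(R^{-\theta})$. The error is integrable against
$dR/R$, so
\[
\Sigma^2(L)-\Sigma_0^2(L)=\int_1^\infty V(f_{R,L})\frac{dR}R+O(1).
\]
By eq.~(\ref{V}) the integral is the left-hand side of eq.~(\ref{int}) with
$g(k)=\int_{|k|}^\infty s|\hat\psi(s)|^2ds$. This proves eq.~(\ref{main}).

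{\sl Normality.} Let $\Theta$ be a smooth step, equal to $0$ for $x\le-1$ and
to $1$ for $x\ge1$. Put $\Psi(x)=\Theta(x)-\Theta(x/2)$, and choose an integer
$n$ with $L\le2^n<2L$. The smoothed window $h(x)=\Theta(x)-\Theta(x-L)$ can be
written as
\begin{equation}\label{dyad}
h(x)=\sum_{j=0}^{n-1}\left[\Psi\Big(\frac x{2^j}\Big)
-\Psi\Big(\frac{x-L}{2^j}\Big)\right]
+\left[\Theta\Big(\frac x{2^n}\Big)-\Theta\Big(\frac{x-L}{2^n}\Big)\right].
\end{equation}
Equation (\ref{key}) applies to each $\Psi$ and to the last bracket, and the
errors are summable. Since $h$ differs from the indicator of $(0,L]$ only near
the two endpoints,
\[
N(L)-N_0(L)=\nu(h)+O(1)=W+O(1),\qquad W=X_\delta(h).
\]
The variable $W$ is independent of the levels. By eqs.~(\ref{V}) and
(\ref{int}), $\Var W=\ln\ell/2\pi^2+O(1)$.

We now simplify $W$ up to $O(1)$. By eq.~(\ref{V}), the last bracket in
eq.~(\ref{dyad}) contributes $O(1)$, and the $j$th term contributes
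$O(\sqrt{\xi/2^j})$. So we may keep only the terms with $2^j\le\xi$, whose
number is $n'=\log_2\ell+O(1)$. In these terms we may set $\delta=0$: by
scaling and eq.~(\ref{stab}), the cost is $O((2^j/\xi)^\theta)$. Thus
\[
W=\sum_{0\le j<n'}[U_j(0)-U_j(L)]+O(1),\qquad
U_j(a)=X_0\big(\Psi((\cdot-a)/2^j)\big).
\]

Replace the increments of $B$ on $|t|>2^r$, or on both $|t|>2^r$ and
$|t|<2^{-r}$, by independent copies. For $r\ge2$ the hypothesis of
eq.~(\ref{stab}) then holds with $s=C2^{-r/2}$. Hence $U_0(0)$ is within
$C2^{-\theta r}$ of its conditional expectation given the unchanged
increments. This has two consequences.

First, by scaling, $U_j(a)$ is within $C(2^j/L)^\theta$ of a function of the
increments on $|t-a|<L/2$. Up to $O(1)$, the sums for $a=0$ and $a=L$ are
therefore independent and identically distributed.

Second, the rescaled increments of $B$ on the sets $2^i\le|t|<2^{i+1}$,
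$i\in\mathbb Z$, form a sequence of independent identically distributed
blocks, and $U_j(0)$ is a fixed function of its $j$th shift. We use
Ibragimov's theorem (\cite{Bill}, Theorem 21.1). It applies to a centered
square-integrable function of such a sequence whose $L^2$ distances from its
conditional expectations on the blocks $|i|\le r$ are summable in $r$. It
states that the variance of the partial sums, divided by their length, has a
limit, and that the sums are asymptotically normal if this limit is positive.
We have just checked the summability. The limit is positive because $\Var W$
is of order $n'$. Theorem 1 is proved.

\section{Adding open channels}

With $M$ perfectly coupled channels, the last term of eq.~(\ref{Heff}) is
summed over channels. The secular function becomes
\begin{equation}
F=\det\mathsf F,\qquad
\mathsf F(z)=1+\frac i\pi\sum_n\frac{a_na_n^\dagger}{\omega_n-z},
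\end{equation}
where $a_n$ are standard Gaussian vectors in $\mathbb R^M$ ($\beta=1$) or
$\mathbb C^M$ ($\beta=2$). The resonances in a bounded region are the zeros of
$F\prod(\omega_n-z)$, the product being taken over the $\omega_n$ in that
region. Constants may now depend on $M$. Equations (\ref{parts}) and
(\ref{L2}) hold for the matrix $\mathsf F$, with the scalars read as multiples
of the identity. Four steps of the reduction to a Gaussian field need a
change.

(i) For $y<0$ the Hermitian part of $\mathsf F$ is at least $1$. On this
convex set of matrices $\|\mathsf F^{-1}\|\le1$, so $\ln|\det\mathsf F|$ is a
Lipschitz function there.

(ii) For the negative part of the logarithm in eq.~(\ref{log}) we use the
Carbery-Wright inequality \cite{CW}. A nonzero real polynomial $\Pi$ of degree
$d$ in Gaussian variables satisfies $\Pr(|\Pi|\le s\av{|\Pi|})\le Cds^{1/d}$.
Fix everything except the vectors $a_1,\dots,a_M$ of the $M$ levels nearest to
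$x$. Then $F$ is a polynomial of degree $2M$ whose top homogeneous part is
$|\det(a_1,\dots,a_M)|^2\prod_{n\le M}i/[\pi(\omega_n-z)]$. By equivalence of
norms on such polynomials, the conditional mean of $|F|^2$ is at least
$C^{-1}\prod_{n\le M}|\omega_n-z|^{-2}$. We take $\Pi=|F|^2$. The distance to
the $M$th level exceeds $s$ with probability at most $C/s$, as before. For the
positive part we use $|F|\le\|\mathsf F\|^M$.

(iii) The Skorokhod embedding is replaced by Zaitsev's theorem \cite{Zaitsev}.
It couples the first $j$ partial sums of independent identically distributed
centered vectors having an exponential moment to Gaussian sums with the same
covariance, with maximal error $O(\ln(2+j))$. Applied to successive dyadic
blocks of the sequence $a_na_n^\dagger-1$, it gives the error
$O(\ln^2(2+j))$ for all $j$, which suffices for eq.~(\ref{sk}). The covariance
of $a_na_n^\dagger$ is isotropic on real symmetric, respectively Hermitian,
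matrices. Up to a constant factor the Gaussian field is thus
$\mathsf G=\sum_iG_i\mathsf e_i$, where $\mathsf e_i$ is an orthonormal basis
of that space and $G_i$ are independent copies of $G$.

(iv) The law of $\sqrt y\,\mathsf G(z)$ does not depend on $z$. By \cite{CW}
its determinant is smaller than $s$ in modulus with probability at most
$Cs^{1/M}$. In the proof of eq.~(\ref{point}) we exclude the events that this
determinant is smaller than $\zeta^{1/8}$, that the norm of the matrix exceeds
$\zeta^{-1/(8M)}$, or that its perturbation exceeds $\zeta^{1/2}$. We obtain
eq.~(\ref{point}) for determinants with a smaller positive exponent, and
choose $H$ as a correspondingly smaller power.

Equations (\ref{key}) and (\ref{stab}) therefore hold with $\ln|\delta+G|$
replaced by $\ln|\det\mathsf G|$. It remains to find the variance. We claim
that
\begin{equation}\label{cov}
\operatorname{Cov}\big(\ln|\det\mathsf G(z)|,\ln|\det\mathsf G(z')|\big)
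=\sum_{j\ge1}\frac{t^j}{4j^2}\av{|\Tr U^j|^2},\qquad
t=\frac{4yy'}{|z-\bar z'|^2}.
\end{equation}
Let $z\ne z'$. After multiplication by scalars, $\mathsf G(z)$ and
$\mathsf G(z')$ become standard complex Gaussian matrices $A$ and $A'$ with
correlation $\sqrt t$. They are symmetric for $\beta=1$ and unrestricted for
$\beta=2$. This space of matrices has complex dimension $Mp$, where
$p=1+\beta(M-1)/2$.

We use the following facts from \cite{FKbook}. The polynomials on this space
split into inequivalent irreducible subspaces under $A\to VAV^T$, respectively
$A\to VAV'$, with unitary $V,V'$. They are labeled by partitions $\lambda$
with at most $M$ parts. Let $d_\lambda$ be their dimensions and $K_\lambda$
their reproducing kernels in the Gaussian scalar product. Put
$(s)_\lambda=\prod_i(s-\beta(i-1)/2)_{\lambda_i}$, a product of rising
factorials. Then
\[
e^{\Tr AA'^\dagger}=\sum_\lambda K_\lambda(A,A'),\qquad
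\det(1-AA'^\dagger)^{-s}=\sum_\lambda(s)_\lambda K_\lambda(A,A')
\quad(\|A\|\|A'\|<1).
\]
On the subspace $\lambda$, the scalar product of the circular ensemble is
$1/(p)_\lambda$ times the Gaussian one, and
$K_\lambda(1,1)=d_\lambda/(p)_\lambda$. Finally, $K_\lambda(A,A)$ is a
multiple of the zonal polynomial in the eigenvalues of $AA^\dagger$. By the
gamma integral for zonal polynomials and Schur's lemma, inserting the
normalized weight $|\det A|^{2s}$ keeps the subspaces orthogonal and
multiplies the Gaussian scalar product by $(p+s)_\lambda/(p)_\lambda$.

If both matrices are divided by $\sqrt{1-t}$, their joint density is
$(1-t)^{Mp}|e^{\sqrt t\,\Tr AA'^\dagger}|^2$ times that of an independent
standard pair. For small $s,s'$ we therefore have
\begin{align*}
\frac{\av{|\det A|^{2s}|\det A'|^{2s'}}}{\av{|\det A|^{2s}}\av{|\det A'|^{2s'}}}
&=(1-t)^{M(p+s+s')}\sum_\lambda d_\lambda t^{|\lambda|}
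\frac{(p+s)_\lambda(p+s')_\lambda}{(p)_\lambda^2}\\
&=(1-t)^{M(p+s+s')}
\big\langle\det(1-\sqrt t\,U)^{-p-s}\det(1-\sqrt t\,U^\dagger)^{-p-s'}\big\rangle\\
&=\big\langle\det(1+\sqrt t\,U)^{s}\det(1+\sqrt t\,U^\dagger)^{s'}\big\rangle .
\end{align*}
In the last step we took $(U-\sqrt t)(1-\sqrt t\,U)^{-1}$ as the new variable.
The Jacobian is the Poisson kernel $(1-t)^{Mp}|\det(1-\sqrt t\,U)|^{-2p}$
\cite{FSreview}. Differentiation in $s$ and $s'$ at zero gives
eq.~(\ref{cov}).

For $M=1$, the $j$th term of eq.~(\ref{cov}) is the covariance of the Wick
component of order $(j,j)$ of $\ln|G|$. At $\delta=0$ we have
$a_{jj}=\pm j^{-1}(2/S)^j$, and by eq.~(\ref{J}) this component contributes
\[
2\int_k^\infty\Big(1-\frac{k^2}{S^2}\Big)^{j-1}\frac{dS}{S^4}=\frac{2q_j}{k^3}
\]
to $J(k)=2/k^3$. It thus carries the fraction $q_j$ of $V(f)$. For general $M$
and finite $Y$, eq.~(\ref{cov}) multiplies the variance of the $j$th component
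by $\av{|\Tr U^j|^2}\le M^2$. The sequence of these variances converges in
$\ell^1$ as $Y\to\infty$, because the limit (\ref{X}) exists in $L^2$. The
variance for $M$ channels is therefore $c_MV(f)$. The deductions of Theorems 1
and 2 from eqs.~(\ref{key}), (\ref{stab}) and (\ref{V}) apply unchanged, and
Theorem 3 follows.

For complex amplitudes $\av{|\Tr U^j|^2}=\min(j,M)$, so that
\begin{equation}
c_M=\int_0^1\frac{1-(1-u^2)^M}{u^2}\,du=\frac{4^M(M!)^2}{(2M)!}-1 .
\end{equation}
For two real channels the difference $\varphi\in(0,2\pi)$ of the eigenphases
of $U$ has density $\frac14\sin(\varphi/2)$. Hence
$\av{|\Tr U^j|^2}=2-2/(4j^2-1)$. Summing under the integral in eq.~(\ref{cM})
and substituting $u=1/\cosh s$, we obtain
\begin{equation}
c_2=2-\int_0^\infty\left(\frac1{\sinh s\,\cosh^2s}
-\frac s{\sinh^2s\,\cosh^3s}\right)ds=\frac92-3\mathsf C .
\end{equation}

\section{Conclusion}

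For a stationary spectrum with at most logarithmic number variance, and for
partial widths obeying (B), an open channel adds to the level count a
fluctuation that is independent of the levels up to a bounded error. Its
variance grows as $(2\pi^2)^{-1}\ln L$ up to the length $\xi$ and then
saturates. At the super-radiant transition it never saturates, and an
equidistant spectrum acquires the same leading number variance as the GSE.
Bounded gamma widths, fluctuating or not, do not change these statements.

For low-energy neutron resonances $\xi\ll1$, and the logarithmic term is
absent. The natural place to look for it is a microwave cavity with a nearly
perfectly matched antenna. We have not determined the bounded term in
eq.~(\ref{main}), and we have not treated windows that grow together with the
dimension of the Hamiltonian.

\end{document}
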